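# Gap Values of Monotone Polynomial Equilibrium Problems: A Zero–Infinity Law and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the infimum $m$ of the gap function which Iusem and Sosa associate with an equilibrium problem. We prove that $m$ is either $0$ or $+\infty$ for the variational inequality of a polynomial map on a polyhedron where the map is monotone. This remains true if we add convex polynomial constraints and an antisymmetric polynomial term which is convex in its second argument. No boundedness or constraint qualification is needed, and a theorem of the alternative distinguishes the two cases. The law does not extend to all monotone polynomial bifunctions: we construct one, on a polyhedron in $\mathbb R^5$, with $m=1$. As an application, the Tikhonov path $x(\varepsilon)$ of a monotone polynomial variational inequality on a polyhedron satisfies $\varepsilon\|x(\varepsilon)\|^2\to m$.

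**Keywords:** Equilibrium Problems, Gap Functions, Monotone Polynomial Maps.

## 1 Introduction

We deal with the equilibrium problem in the format of Blum and Oettli [4], and with its associated convex feasibility problem:

$$\text{EP: find } x\in K \text{ such that } f(x,y)\ge 0 \text{ for all } y\in K,$$
$$\text{CFP: find } x\in K \text{ such that } f(y,x)\le 0 \text{ for all } y\in K.$$

Here $K\subset\mathbb R^n$ is nonempty, closed and convex, and $f:K\times K\to\mathbb R$ is continuous and satisfies:

P1: $f(x,x)=0$ for $x\in K$,

P2: $f(x,\cdot)$ is convex on $K$ for $x\in K$.

We call $f$ *monotone* if $f(x,y)+f(y,x)\le0$ on $K\times K$. Extending a notion of Auslender [1], Iusem and Sosa [12] considered
$$g_f(x):=\sup_{y\in K}f(y,x),\qquad m=m(K):=\inf_{x\in K}g_f(x)\in[0,+\infty],$$
the set $M$ of minimizers of $g_f$, and the set
$$V(K):=\{v\in K_\infty : f(y,y+v)\le0\text{ for all }y\in K\},$$
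where $K_\infty$ is the recession cone. Their results contain the following.

**Theorem 1.1** ([12], Proposition 2.5, Theorem 3.3, Corollary 3.13) *Let $f$ be monotone. Then EP and CFP have the same solutions. Solutions exist if and only if $m=0$ and $M\ne\emptyset$, and this is the case when $V(K)=\{0\}$.*

The equality $m=0$ says that CFP can be solved within any tolerance, uniformly in $y$, while $m=+\infty$ says that it can be solved within none. Intermediate values do occur: an example in [12], built on $f(x,y)=1-y/x$, has $m=1$. We ask whether they occur for polynomial data. The answer depends on the form of $f$, and we single out the following assumptions.

**Assumption H1:** $K=\{x\in P: c_i(x)\le0,\ 1\le i\le p\}$, where $P$ is a polyhedron and the $c_i$ are polynomials which are convex on $P$.

**Assumption H2:** $f(x,y)=\langle T(x),y-x\rangle+\Phi(x,y)$, where $T$ is a polynomial map which is monotone on $P$, and $\Phi$ is a polynomial which, on $P\times P$, is convex in $y$ and satisfies $\Phi(x,y)=-\Phi(y,x)$.

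Nothing is required outside $P$. Such an $f$ is monotone and satisfies P1 and P2. For polynomial data, H2 covers:

a) convex minimization, with $\Phi(x,y)=h(y)-h(x)$,

b) two-person zero-sum games with a convex–concave payoff,

c) monotone variational inequalities and complementarity problems, with $\Phi=0$,

d) the quadratic bifunction used in [12], Proposition 2.6, to separate EP from its usual particular cases.

The study of unbounded polynomial problems goes back to Frank and Wolfe [9]. Convex polynomial programs attain their finite infima (Belousov and Klatte [3]; see also [2]), and Slot, Steurer and Wiedmer [17] have recently bounded the size of the minimizers over polyhedra. Rockafellar [16] proved the absence of a duality gap for faithfully convex programs. Feasible monotone linear complementarity problems are solvable (Cottle [7]), but Megiddo [13] showed that this fails already for quadratic maps. The existence theorems for polynomial variational inequalities in [10] and [11] impose conditions on the leading homogeneous part of the map.

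We prove that H1 and H2 imply $m\in\{0,+\infty\}$ (Theorem 3.6). When $T$ is affine, $f(\cdot,x)$ is concave and the classical arguments for convex polynomials suffice. For nonlinear $T$ this concavity is lost, and the result is, to our knowledge, new. We also exhibit a monotone polynomial $f$ satisfying P1 and P2 on a polyhedron, with $m=1$ (Theorem 3.8). Thus the law distinguishes general equilibrium problems from cases (a)–(d).

Section 2 develops a substitute for concavity. Section 3 contains the two main theorems. Section 4 deals with complementarity problems, enlargements and Tikhonov regularization.

## 2 Monotone polynomial maps and convex feasibility problems

Throughout this section $P\subset\mathbb R^n$ is a polyhedron. The first two lemmas are versions of standard arguments for convex polynomials (cf. [2], [3]).

**Lemma 2.1** *Let $c$ be a polynomial which is convex on $P$, and which is affine or bounded above on some ray $y^0+\mathbb R_+v\subset P$. Then there is $\gamma\in\mathbb R$, nonpositive in the second case, such that*
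$$c(y+tv)=c(y)+\gamma t\qquad(y\in P+\mathbb Rv,\ t\in\mathbb R).$$
*Moreover, $c$ is convex on $P+\mathbb Rv$.*

**Proof:** The limit $\gamma:=\lim_{t\to+\infty}c(y+tv)/t\in(-\infty,+\infty]$ does not depend on $y\in P$ ([15], Theorem 8.5), and it is finite by hypothesis. Hence the polynomial $t\mapsto c(y+tv)$ is affine with slope $\gamma$. Any segment in $P+\mathbb Rv$ can be translated into $P$ along $v$, and this changes $c$ by a constant. □

If $K$ satisfies H1 and $v\in K_\infty$, each $c_i$ therefore has a slope $\gamma_i\le0$ along $v$, and
$$K+\mathbb Rv=\{y\in P+\mathbb Rv: c_i(y)\le0\text{ whenever }\gamma_i=0\}.\tag{1}$$
Indeed, if $y$ belongs to the right hand side, then $y+sv\in K$ for large $s$. In particular $K+\mathbb Rv$ satisfies H1.

We will separate the scales of a sequence in a well known way (see e.g. [8]). Given a point $x$, every sequence in $\mathbb R^n$ has a subsequence of the form
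$$z^k=x+\sum_{j=1}^r\lambda^k_jb_j,\qquad \lambda_j^k>0,\qquad \lambda^k_{j+1}/\lambda^k_j\to0,\qquad\lambda_j^k\to\bar\lambda_j\in[0,+\infty],\tag{2}$$
with $0\le r\le n$ and $b_1,\dots,b_r$ orthonormal. If $z^k=x$ infinitely often, take $r=0$. Otherwise let $b_1$ be a cluster point of $(z^k-x)/\|z^k-x\|$, put $\lambda_1^k=\langle z^k-x,b_1\rangle$, and repeat in $b_1^\perp$. We denote by $q$ the number of infinite $\bar\lambda_j$, and set $z^*:=x+\sum_{j>q}\bar\lambda_jb_j$.

**Lemma 2.2** *Let $\{z^k\}\subset P$ be as in (2). Let $c_i$ be finitely many polynomials, convex on $P$, with $\limsup_k c_i(z^k)\le0$. Then there are $s_1,\dots,s_q\ge0$ such that $z:=z^*+\sum_{j\le q}s_jb_j$ belongs to $P$ and satisfies $c_i(z)\le0$ for all $i$.*

**Proof:** We use induction on $q$. For $q=0$ we have $z^k\to z^*$, and the claim follows by continuity.

If $q\ge1$, then $b_1$ is a recession direction of $\{y\in P:c_i(y)\le1\text{ for all }i\}$. By Lemma 2.1, each $c_i$ has a slope $\gamma_i\le0$ along $b_1$. Apply the inductive hypothesis to the polyhedron $P+\mathbb Rb_1$, the sequence $z^k-\lambda_1^kb_1$, and those $c_i$ with $\gamma_i=0$. Adding a large multiple of $b_1$ to the resulting point gives $z$. □

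We turn to polynomial maps $S:\mathbb R^r\to\mathbb R^r$. Let $\|S\|$ be the sum of the absolute values of all coefficients, let $S'$ be the Jacobian, and let $\mathbf 1=(1,\dots,1)$.

For $w\in\mathbb R^r$, we call $S$ *$w$-homogeneous* if $\langle w,\beta\rangle$ has the same value $\mu$ for all monomials $\xi^\beta$ occurring in $\xi_1S_1(\xi),\dots,\xi_rS_r(\xi)$. Multiplying each $\xi_j$ by $e^{tw_j}$ then multiplies these $r$ polynomials by $e^{t\mu}$. We write $u(t):=(e^{tw_1},\dots,e^{tw_r})$.

Given a polynomial map $T$ and the data in (2), define
$$B_k\xi:=\sum_j\xi_j\lambda_j^kb_j,\qquad S^k(\xi):=B_k^{\top}T(x+B_k\xi).$$
If $\eta_i\langle T(x+\sum_j\eta_jb_j),b_i\rangle=\sum_\beta a_{i\beta}\eta^\beta$, then
$$\xi_iS^k_i(\xi)=\sum_\beta a_{i\beta}(\lambda^k)^\beta\xi^\beta.\tag{3}$$
The next lemma is a passage to initial forms, as in arguments with Newton polyhedra (see e.g. [14]).

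**Lemma 2.3** *Suppose that $S^k/\|S^k\|\to S$, and let $\ell^k:=(\log\lambda_j^k)_j$. There are vectors $w^k$, with $w^k-\ell^k$ bounded, such that $S$ is $w^k$-homogeneous for every $k$. In particular, the entries of $w^k$ are distinct for large $k$.*

**Proof:** Let $E$ be the set of exponents occurring in the $\xi_iS_i(\xi)$. By (3), $\langle\ell^k,\beta\rangle-\log\|S^k\|$ is bounded for each $\beta\in E$. So the orthogonal projection of $\ell^k$ onto the span of $E-E$ is bounded. Take for $w^k$ the projection of $\ell^k$ onto the orthogonal complement. The last assertion holds because $\ell^k_j-\ell^k_{j+1}\to+\infty$. □

**Lemma 2.4** *Let $S$ be a polynomial map which is monotone on an open convex set $\Omega\subset\mathbb R^r$. If no affine hyperplane contains all zeros of $S$ in $\Omega$, then $S=0$.*

**Proof:** By Minty's lemma, $\xi\in\Omega$ is a zero if and only if $\langle S(\eta),\eta-\xi\rangle\ge0$ for all $\eta\in\Omega$. Hence the zeros in $\Omega$ form a convex set, which by hypothesis has nonempty interior. □

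The following estimate is the main step. It controls all coefficients of a map by its behavior on one segment.

**Lemma 2.5** *For $n,d\ge1$ there is $C=C(n,d)\ge1$ with the following property. Let $r\le n$, and let $S:\mathbb R^r\to\mathbb R^r$ be a polynomial map of degree at most $d$ such that*

1. *$S$ is monotone on $[0,1]^r$,*
2. *$S(0)=0$ and $S'(0)$ is symmetric,*
3. *$S$ is $w$-homogeneous for some $w$ with distinct entries.*

*Then $\|S\|\le C\langle S(\mathbf 1),\mathbf 1\rangle$.*

**Proof:** Condition 3 depends only on the set of monomials which occur, and it passes to subsets. So, for each $r$, the maps in question form a closed cone in a finite dimensional space. The functional $\langle S(\mathbf 1),\mathbf 1\rangle$ is nonnegative on this cone. By compactness, it suffices to prove that it vanishes only at $S=0$.

Assume that it vanishes. The polynomial $s\mapsto\langle S(s\mathbf 1),\mathbf 1\rangle$ is nondecreasing on $[0,1]$ and zero at both ends, so it is identically zero. Fix $t$ and let $u=u(t)$. By homogeneity, $\langle S(su),u\rangle=0$ for all $s$, and hence $\langle S'(su)u,u\rangle=0$. Since $S'+S'^{\top}$ is positive semidefinite on the cube,
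$$S'(su)u+S'(su)^{\top}u=0\qquad\text{for small }s\ge0.\tag{4}$$

The function $\langle S(\xi),\xi\rangle$ is nonnegative on the cube. For small $s>0$ it vanishes at the interior point $su$, so its gradient vanishes there:
$$S(su)+sS'(su)^{\top}u=0.$$
Together with (4), this shows that the polynomial map $h(s):=S(su)$ satisfies $h=sh'$. Thus $h(s)=sS'(0)u$. But (4) at $s=0$ and the symmetry of $S'(0)$ give $S'(0)u=0$.

We conclude that $S(su(t))=0$ for all $s$ and $t$. The functions $e^{tw_j}$ are linearly independent, so no affine hyperplane contains all points $su(t)$ lying in $(0,1)^r$. Lemma 2.4 gives $S=0$. □

For a map $T$ and a fixed point $x$, we write from now on
$$D(y):=\langle T(y)-T(x),y-x\rangle.$$

**Proposition 2.6** *Let $T$ be a polynomial map of degree at most $d$ which is monotone on $P$, and let $x\in P$. Let $c_i$ be finitely many polynomials which are convex on $P$. Suppose that $\{z^k\}\subset P$ satisfies*
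$$D(z^k)\le\delta,\qquad\limsup_kc_i(z^k)\le0\quad\text{for all }i.$$
*Then some $z\in P$ satisfies $D(z)\le C\delta$ and $c_i(z)\le0$ for all $i$, where $C=C(n,d)$.*

**Proof:** Let $W$ be the skew-symmetric part of $T'(x)$. Subtracting $y\mapsto T(x)+W(y-x)$ from $T$ affects neither monotonicity nor $D$. So we assume that $T(x)=0$ and that $T'(x)$ is symmetric.

Pass to a subsequence of the form (2), and take $z$ from Lemma 2.2. Only the bound on $D(z)$ needs proof, and we may assume $r\ge1$. We have $z=x+B_k\xi^k$, where $\xi^k_j=s_j/\lambda_j^k$ for $j\le q$ and $\xi_j^k=\bar\lambda_j/\lambda_j^k$ for $j>q$. Each $\xi_j^k$ tends to $0$ or $1$, so
$$D(z)=\langle S^k(\xi^k),\xi^k\rangle\le(1+o(1))\|S^k\|.\tag{5}$$
If all $a_{i\beta}$ in (3) vanish, we are done. Otherwise, along a subsequence, $S^k/\|S^k\|\to S$ with $\|S\|=1$.

We check the conditions of Lemma 2.5 for $S$. Condition 2 holds for every $S^k$, and condition 3 follows from Lemma 2.3. For condition 1 it suffices to show that, for each $\xi\in(0,1)^r$, the point $x+B_k\xi$ lies in $P$ for large $k$.

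Let $\langle a,y-x\rangle\le\sigma$ be one of the inequalities defining $P$, so that $\sigma\ge0$. If $a$ is orthogonal to all $b_j$, there is nothing to check. Otherwise, let $j$ be the first index with $\langle a,b_j\rangle\ne0$. Then
$$\langle a,B_k\xi\rangle/\langle a,z^k-x\rangle\to\xi_j\in(0,1).$$
For large $k$, the number $\langle a,B_k\xi\rangle$ thus lies between $0$ and $\langle a,z^k-x\rangle$, and so it is at most $\sigma$.

Lemma 2.5 now gives $1\le C\lim_kD(z^k)/\|S^k\|$. Hence $\limsup_k\|S^k\|\le C\delta$, and (5) completes the proof. □

**Remark 2.7** The function $D$ need not be quasiconvex. The map
$$T(y)=(y_3-y_2^2,\ 2y_1y_2-1,\ -y_1)\tag{6}$$
is monotone on $\mathbb R^3_+$, and for $x=0$ it gives $D(y)=y_1y_2^2$. On the other hand, Proposition 2.6 is false for an arbitrary nonnegative polynomial in place of $D$: consider $(y_1y_2-1)^2$ with $c_1(y)=y_1^2$ and $\delta=0$.

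## 3 Approximate existence results

Up to Theorem 3.6 we assume H1 and H2, and we let $d\ge1$ bound the degree of $T$. We first show that penalization recovers a constrained value of the gap function up to a constant factor.

**Proposition 3.1** *Let $\varphi$ be a polynomial which is convex on $P$ and nonnegative on $K$. Let $Z:=\{y\in K:\varphi(y)=0\}$ and $x\in Z$. Then, with $C':=8d^2C$,*
$$\lim_{t\to+\infty}\ \sup_{y\in K}\,[f(y,x)-t\varphi(y)]\le C'\sup_{y\in Z}f(y,x).$$

**Proof:** By H2,
$$f(x,y)+f(y,x)=-D(y)\qquad(y\in P).\tag{7}$$
For $y\in P$, the polynomial $\psi(s):=\langle T(x+s(y-x))-T(x),y-x\rangle$ is nondecreasing on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=D(y)$. Markov's inequality gives $|\psi'|\le2d^2D(y)$ there. Therefore
$$D(x+s(y-x))=s\psi(s)\le2d^2s^2D(y)\qquad(0\le s\le1).\tag{8}$$

The right hand side of the assertion is nonnegative. Suppose that the left hand side exceeds some $\eta>0$. For each $k\ge1$ choose $y^k\in K$ with $f(y^k,x)\ge\eta+k\varphi(y^k)$. By (7),
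$$\rho_k:=-f(x,y^k)\ge\eta+D(y^k)+k\varphi(y^k).$$
Put $\theta:=1/(4d^2C)$, $s_k:=\theta\eta/\rho_k\in(0,1]$ and $z^k:=x+s_k(y^k-x)\in K$. Convexity and (8) give
$$f(x,z^k)\le-\theta\eta,\qquad\varphi(z^k)\le\theta\eta/k,\qquad D(z^k)\le2d^2s_k^2\rho_k\le2d^2\theta^2\eta.$$

Apply Proposition 2.6 to the polynomials $c_1,\dots,c_p$, $\varphi$ and $f(x,\cdot)+\theta\eta$. We obtain $z\in Z$ with $f(x,z)\le-\theta\eta$ and $D(z)\le\theta\eta/2$. By (7), $f(z,x)\ge\theta\eta/2=\eta/C'$. □

Next we describe $f$ along a direction of $V(K)$.

**Lemma 3.2** *Assume that $K$ has nonempty interior. Let $v\in V(K)$ and $\varphi(y):=-f(y,y+v)$.*

1. *The polynomial $\varphi$ is convex on $P$, and for all $x,y\in\mathbb R^n$ and $t\in\mathbb R$,*
$$\varphi(y+tv)=\varphi(y),\qquad f(y,x+tv)=f(y,x)-t\varphi(y).\tag{9}$$
2. *If $\varphi$ vanishes on $K$, then $f$ is invariant under translations along $v$ in each argument, and H1, H2 hold for $K+\mathbb Rv$.*

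**Proof:** 1. Let $U(x)$ be the gradient of $\Phi(x,\cdot)$ at $x$. By convexity and antisymmetry,
$$\langle U(x),y-x\rangle\le\Phi(x,y)\le\langle U(y),y-x\rangle\qquad(x,y\in P).\tag{10}$$
So $U$ is monotone on $P$, and $\langle T(y)+U(y),v\rangle\le f(y,y+v)\le0$ on $K$.

For $G\in\{T,U\}$ put $\varphi_G:=-\langle G(\cdot),v\rangle$. For $y\in K$, the two polynomials $t\mapsto\langle G(y+tv),v\rangle$ are nondecreasing on $\mathbb R_+$ and have nonpositive sum. Hence both are constant, and $\langle G'(y)v,v\rangle=0$. As $G'(y)+G'(y)^\top$ is positive semidefinite, we get $G'(y)v=-G'(y)^\top v=\nabla\varphi_G(y)$. These polynomial identities extend from $K$ to $\mathbb R^n$, and they yield
$$\varphi_G(y+tv)=\varphi_G(y),\qquad G(y+tv)=G(y)+t\nabla\varphi_G(y).\tag{11}$$
The maps $G(\cdot+tv)/t$ are monotone on $P$ for $t>0$. Letting $t\to+\infty$, we see that $\nabla\varphi_G$ is monotone on $P$, so $\varphi_G$ is convex there.

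By (10) and (11), $\Phi(y,y+tv)=-t\varphi_U(y)$ for $y\in P$ and $t\ge0$. Lemma 2.1, applied to $\Phi(y,\cdot)$, gives $\Phi(y,x+tv)=\Phi(y,x)-t\varphi_U(y)$ on $P\times P$, and hence everywhere. By antisymmetry,
$$\Phi(y+sv,x+tv)=\Phi(y,x)+s\varphi_U(x)-t\varphi_U(y).\tag{12}$$
It follows that $\varphi=\varphi_T+\varphi_U$ and that (9) holds.

2. Now $\varphi_T=-\varphi_U$. Both are convex on $P$, so both are affine. By (11) and (12),
$$f(y+tv,x)-f(y,x)=t\,[\varphi_T(y)+\langle\nabla\varphi_T,x-y\rangle+\varphi_U(x)]=0.$$
Invariance in the second argument follows from (9). Translating all arguments by $tv$ changes $T$ by a constant and $\Phi$ by an affine function. So H2 extends to $P+\mathbb Rv$, and H1 follows from (1). □

The following operation is in the spirit of facial reduction [5]. We use the convention $m(\emptyset)=+\infty$.

**Definition 3.3** *The reduction of $K$ along $v\in V(K)$ is the set*
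$$K[v]:=\{y\in K:f(y,y+v)=0\}+\mathbb Rv.$$
*A chain of length $k$ consists of sets $K_0=K$ and $K_j=K_{j-1}[v_j]$, where $K_{j-1}\neq\emptyset$ and $v_j\in V(K_{j-1})$ for $1\le j\le k$.*

**Proposition 3.4** *Let $v\in V(K)$. If $K[v]\ne\emptyset$, then H1 and H2 hold for $K[v]$, and on this set $f$ is invariant along $v$ in each argument. In all cases,*
$$m(K[v])\le m(K)\le C'\,m(K[v]).$$

**Proof:** H1 and H2 are preserved by restriction to an affine subspace: under a parametrization $y=y^0+B\eta$, replace $T$ by $B^\top T(y^0+B\eta)$. So we may assume that $K$ has nonempty interior.

Take $\varphi$ from Lemma 3.2, and let $Z:=\{y\in K:\varphi(y)=0\}$. For $x\in K$ and $t\ge0$, (9) gives
$$g_f(x)\ge f(x+tv,x)=t\varphi(x).$$
Hence $g_f=+\infty$ on $K\setminus Z$, and $m(Z)\le m(K)$. This settles the case $Z=\emptyset$.

For $x\in Z$ and $t\ge0$, (9) gives $g_f(x+tv)=\sup_{y\in K}[f(y,x)-t\varphi(y)]$. Proposition 3.1 then yields $m(K)\le C'm(Z)$.

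Finally, $Z$ satisfies H1 with the additional constraint $\varphi\le0$, and $v\in V(Z)$. Apply item 2 of Lemma 3.2 in the affine hull of $Z$. It gives the assertions on $K[v]=Z+\mathbb Rv$, and the invariance of $f$ gives $m(K[v])=m(Z)$. □

**Remark 3.5** For a chain, let $L_j:=\operatorname{span}\{v_1,\dots,v_j\}$. Then $K_j+L_j=K_j$, and on $K_j\times K_j$ the function $f$ is invariant under $L_j$ in each argument. Indeed, if this holds for $j-1$, then $\{y\in K_{j-1}:f(y,y+v_j)=0\}$ is invariant under $L_{j-1}$, and Proposition 3.4 supplies the invariance along $v_j$.

We can now prove our main result.

**Theorem 3.6** *Under H1 and H2, exactly one of the following statements holds.*

1. *$m=0$, i.e. for every $\varepsilon>0$ there is $x\in K$ with $f(y,x)\le\varepsilon$ for all $y\in K$.*
2. *Some chain of length at most $n$ ends with the empty set.*

*In the second case $m=+\infty$. In particular, if $g_f$ is finite at one point, then its infimum is zero.*

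**Proof:** By Proposition 3.4, statement 2 implies $m=+\infty$. So the two statements exclude each other.

Construct a chain by choosing $v_j\in V(K_{j-1})\setminus L_{j-1}$ for as long as $K_{j-1}\ne\emptyset$ and such a vector exists. The process stops after $k\le n$ steps. If $K_k=\emptyset$, statement 2 holds.

Otherwise $V(K_k)\subset L_k$. Let $K':=K_k\cap L_k^\perp$. By Remark 3.5, $K_k=K'+L_k$, $m(K_k)=m(K')$, and
$$V(K')\subset V(K_k)\cap L_k^\perp=\{0\}.$$
Theorem 1.1 gives $m(K')=0$. Applying Proposition 3.4 $k$ times, we obtain $m=0$. □

One reduction is not always enough. For the variational inequality of (6) on $K=\mathbb R^3_+$, the set $V(K)$ is the ray through $(0,0,1)$. It leads to $K_1=\{0\}\times\mathbb R_+\times\mathbb R$, and a second reduction, along $(0,1,0)$, gives $K_2=\emptyset$.

The infimum in statement 1 need not be attained. Consider, essentially as in [13], the monotone map $G(x)=(2x_1x_2-1,\,-x_1^2)$ on $[0,1]\times\mathbb R_+$. Its bifunction satisfies
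$$f_0(x,y)=x_1-y_1+x_2(2x_1y_1-x_1^2)-x_1^2y_2,\qquad f_0(x,y)+f_0(y,x)=-(x_2+y_2)(x_1-y_1)^2.\tag{13}$$
The gap function is infinite for $x_1>0$. At $(0,x_2)$ it is positive, and it equals $1/(4x_2)$ for $x_2\ge1/2$.

**Remark 3.7** Even for variational inequalities, the law fails if we relax the hypotheses in any of the following ways.

1. *Rational maps.* The map $T(y)=-1/(1+y)$ is monotone on $\mathbb R_+$, and $g_f\equiv1$. This is a variant of the example in [12].
2. *Pseudomonotone maps.* The polynomial map $(1+y_2)G(y)$ is pseudomonotone on $[0,1]\times\mathbb R_+$, being a positive multiple of $G$. Its gap function is infinite for $x_1>0$. At $(0,x_2)$ it equals $\sup_y(1+y_2)[y_1-y_1^2(y_2+x_2)]$. This is at most $1/4$ when $x_2\ge1$. It is always at least $1/4$, as one sees by taking $y_1=1/(2y_2+2x_2)$ and $y_2\to\infty$. So $m=1/4$.
3. *Other semialgebraic convex sets.* Adapting the usual conic duality gap, take $T(y)=(-1,y_4,0,-y_2)$ and $K=\{y\in\mathbb R^4_+:y_1\le1,\ y_1^2\le y_2y_3\}$. Finiteness of $g_f(x)$ forces $x_2=0$, and hence $x_1=0$. Then $g_f(x)=\sup_{y\in K}(y_1-y_2x_4)=1$.

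It remains to decide whether the particular form of $f$ in H2 matters. It does.

**Theorem 3.8** *There are a polyhedron $K\subset\mathbb R^5$ and a polynomial $f$, monotone on $K$ and satisfying P1 and P2, for which $m=1$ and $M\ne\emptyset$.*

**Proof:** Let $K:=[0,1]\times\mathbb R_+\times\mathbb R\times[0,1]\times\mathbb R_+$. With $f_0$ as in (13), define
$$Q(y):=7(1+y_1^2+y_2^2+y_3^2)^3,$$
$$R(x,y):=(2x_3-x_4x_3^2)\,y_2(y_1-x_1)^2-y_1(1-y_1)(x_3^2-y_3^2)^2,$$
$$f(x,y):=f_0(x,y)+x_4R(x,y)+x_4(Q(y)-y_5)-y_4(Q(x)-x_5).$$
Property P1 is immediate.

*Monotonicity.* Since $x_4(2x_3-x_4x_3^2)=1-(1-x_3x_4)^2\le1$, we have $x_4R(x,y)\le y_2(y_1-x_1)^2$ on $K\times K$. The sum of the last two terms of $f$ is antisymmetric. So $f$ is monotone by (13).

*Property P2.* It suffices to show that $R(x,\cdot)+Q$ is convex on $K$. Put
$$\alpha:=2x_3-x_4x_3^2,\qquad\Delta:=x_3^2-y_3^2,\qquad\nu:=1+y_1^2+y_2^2+y_3^2.$$
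The second derivatives of $R$ with respect to $(y_1,y_2,y_3)$ are
$$R_{11}=2\alpha y_2+2\Delta^2,\qquad R_{12}=2\alpha(y_1-x_1),\qquad R_{13}=4(1-2y_1)y_3\Delta,$$
$$R_{22}=R_{23}=0,\qquad R_{33}=y_1(1-y_1)(4x_3^2-12y_3^2)\ge-3\nu.$$
Note that $|\alpha|\le1+2x_3^2\le2|\Delta|+2\nu$, and that $1$, $2y_2$ and $2|y_3|$ are at most $\nu$. For a unit vector $h\in\mathbb R^3$, with $s:=|\Delta h_1|$, we obtain
$$\sum_{i,j}R_{ij}h_ih_j\ge2s^2-(2s+2\nu)(\nu+4)-4\nu s-3\nu\ge2s^2-14\nu s-13\nu^2\ge-38\nu^2.$$
The Hessian of $Q$ in these variables is at least $42\nu^2I$, which proves P2.

*The gap value.* Fix $y\in K$ and consider $g_f(y)=\sup_{x\in K}f(x,y)$. If $y_4>0$, letting $x_5\to\infty$ gives $g_f(y)=+\infty$. If $y_4=0$ and $y_1>0$, the same follows by taking $x_4=0$, $x_1=y_1$ and $x_2\to\infty$. If $y_1=y_4=0$, then
$$f(x,y)=x_1-x_1^2x_2-y_2x_1^2(1-x_3x_4)^2+x_4(Q(y)-y_5).$$
Along $x=(1,0,k,1/k,0)$ this tends to $1$, so $g_f(y)\ge1$. If in addition $y_5\ge Q(y)$, then $f(x,y)\le1$ for all $x\in K$, so $g_f(y)=1$. □

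## 4 Applications

In this section $f(x,y)=\langle T(x),y-x\rangle$ with $T$ a polynomial map. We begin with an approximate form of Cottle's theorem which is valid in every degree.

**Corollary 4.1** *Let $T$ be monotone on $\mathbb R^n_+$, and suppose that $T(x^0)\ge0$ for some $x^0\ge0$. Then for every $\varepsilon>0$ there is $x\ge0$ such that $\langle T(y),y-x\rangle\ge-\varepsilon$ for all $y\ge0$.*

**Proof:** By monotonicity, $g_f(x^0)\le\sup_{y\ge0}\langle T(x^0),x^0-y\rangle=\langle T(x^0),x^0\rangle<+\infty$. Apply Theorem 3.6. □

The $\varepsilon$-enlargement [6] of a monotone operator $A$ is given by
$$A^\varepsilon(x):=\{u:\langle u'-u,y-x\rangle\ge-\varepsilon\text{ for all }y\text{ and all }u'\in A(y)\}.$$
We denote by $N_K$ the normal cone operator of $K$.

**Corollary 4.2** *Let $K$ satisfy H1, let $T$ be monotone on $P$, and let $A=T+N_K$. Then the range of $A^\varepsilon$ is the same for all $\varepsilon>0$.*

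**Proof:** If $x\notin K$, then $A^\varepsilon(x)=\emptyset$, as one sees by taking for $y$ the projection of $x$ onto $K$. If $x\in K$, then $u\in A^\varepsilon(x)$ means that the gap function of $T-u$ is at most $\varepsilon$ at $x$. Apply Theorem 3.6 to $T-u$. □

Finally, on a polyhedron the two alternatives of Theorem 3.6 can be recognized from the growth of regularized solutions.

**Theorem 4.3** *Let $K$ be a nonempty polyhedron and let $T$ be monotone on $K$. For $\varepsilon>0$, let $x(\varepsilon)$ be the unique solution of the variational inequality of $T+\varepsilon I$ on $K$. Then*
$$\lim_{\varepsilon\downarrow0}\varepsilon\|x(\varepsilon)\|^2=m\in\{0,+\infty\}.$$

**Proof:** Let $\rho:=\sqrt\varepsilon\,\|x(\varepsilon)\|$. For $x\in K$,
$$g_f(x)\ge\langle T(x(\varepsilon)),x-x(\varepsilon)\rangle\ge\rho^2-\sqrt\varepsilon\,\rho\|x\|.$$
Hence $\limsup\rho^2\le m$. It therefore suffices to prove that $m=0$ whenever $\varepsilon_k\|x^k\|^2$ is bounded, where $\varepsilon_k\downarrow0$ and $x^k:=x(\varepsilon_k)$. A cluster point of $\{x^k\}$ solves EP, so we assume $\|x^k\|\to\infty$.

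Decompose a subsequence as in (2), and decompose its convergent part again around its limit $z:=z^*$. This gives
$$x^k=z+\sum_{j\le r}\lambda_j^kb_j,$$
of the form (2), with $\lambda_j^k\to\infty$ for $j\le q$ and $\lambda_j^k\to0$ for $j>q$. Define $B_k$ and $S^k$ with base point $z$, and let $L_j:=\operatorname{span}\{b_1,\dots,b_j\}$.

*Step 1.* We claim that
$$\langle T(y),b_i\rangle=0\qquad(y\in z+L_q,\ i\le q).\tag{14}$$

Let $\langle a,y\rangle\le\sigma$ be an inequality defining $K$, and let $\xi\in(0,\infty)^r$. For large $k$, the sign of $\langle a,z+B_k\xi\rangle-\sigma$ is that of the first nonzero entry, if any, of the list
$$\langle a,b_1\rangle,\dots,\langle a,b_q\rangle,\quad\langle a,z\rangle-\sigma,\quad\langle a,b_{q+1}\rangle,\dots,\langle a,b_r\rangle.$$
That entry is negative, because $x^k\in K$. So, for large $k$,
$$z+B_k\xi\in K\qquad\text{and}\qquad z+\sum_{j\le q}\lambda_j^kb_j\in K.\tag{15}$$
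In particular $x^k\pm\frac12\lambda_i^kb_i\in K$. Testing the variational inequality at these points gives $\langle T(x^k)+\varepsilon_kx^k,b_i\rangle=0$. Therefore $S_i^k(\mathbf 1)=-\varepsilon_k\lambda_i^k\langle x^k,b_i\rangle$, which is bounded since $\lambda_i^k=O(\|x^k\|)$.

Suppose that $\|S^k\|$ is unbounded. Along a subsequence, $\|S^k\|\to\infty$ and $S^k/\|S^k\|\to S\ne0$. Then $S(\mathbf 1)=0$, and $S$ is monotone on $(0,\infty)^r$ by (15). Since $|\log\lambda_j^k|\to\infty$ for all $j$, Lemma 2.3 shows that $S$ is $w$-homogeneous for some $w$ with distinct nonzero entries. Thus $S$ vanishes on the curve $u(t)$, which lies in no affine hyperplane. This contradicts Lemma 2.4.

So $\|S^k\|$ is bounded. By (3), $a_{i\beta}=0$ for every $\beta\ne0$ supported in $\{1,\dots,q\}$, and (14) follows.

*Step 2.* For $0\le j\le q$, let $Z_j:=\{y\in K:\langle T(y),b_i\rangle=0\text{ for }i\le j\}$. For $y\in K$,
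$$\langle T(y),x^k-y\rangle\le\langle T(x^k),x^k-y\rangle\le\varepsilon_k\langle x^k,y-x^k\rangle\le\varepsilon_k\|y\|^2/4.$$
Inserting the expansion of $x^k$ and letting $k\to\infty$, we get
$$\langle T(y),b_j\rangle\le0\ \text{ on }Z_{j-1}\quad(1\le j\le q),\qquad f(y,z)\le0\ \text{ on }Z_q.\tag{16}$$

We show by induction that the sets $K_j:=Z_j+L_j$ form a chain with directions $b_j$. Assume this up to $j-1$. By (14) and (15), the closed convex set $K_{j-1}$ contains $z+\sum_{i=j}^q\lambda_i^kb_i$ for large $k$, so $b_j$ is one of its recession directions. For $y\in Z_{j-1}$ and $l\in L_{j-1}$, Remark 3.5 and (16) give
$$f(y+l,y+l+b_j)=\langle T(y),b_j\rangle\le0.$$
Hence $b_j\in V(K_{j-1})$ and $K_{j-1}[b_j]=K_j$.

Finally, $z\in K_q$ by (14) and (15), and $f(\cdot,z)\le0$ on $K_q$ by (16) and Remark 3.5. So $m(K_q)=0$, and Proposition 3.4 gives $m=0$. □

In the setting of Theorem 4.3, $\|x(\varepsilon)\|$ is therefore never of exact order $\varepsilon^{-1/2}$, even along a sequence. The rational map in Remark 3.7 has precisely this order.

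## References

[1] A. Auslender, Résolution numérique d'inégalités variationnelles, RAIRO R2 (1973) 67-72.

[2] B. Bank, R. Mandel, Parametric Integer Optimization, Akademie-Verlag, Berlin, 1988.

[3] E.G. Belousov, D. Klatte, A Frank–Wolfe type theorem for convex polynomial programs, Computational Optimization and Applications 22 (2002) 37-48.

[4] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, The Mathematics Student 63 (1994) 123-145.

[5] J.M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, Journal of Mathematical Analysis and Applications 83 (1981) 495-530.

[6] R.S. Burachik, A.N. Iusem, B.F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, Set-Valued Analysis 5 (1997) 159-180.

[7] R.W. Cottle, Note on a fundamental theorem in quadratic programming, SIAM Journal on Applied Mathematics 12 (1964) 663-665.

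[8] M. Dudík, R.E. Schapire, M. Telgarsky, Convex analysis at infinity: an introduction to astral space, arXiv:2205.03260.

[9] M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Research Logistics Quarterly 3 (1956) 95-110.

[10] M.S. Gowda, D. Sossa, Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, Mathematical Programming 177 (2019) 149-171.

[11] V.T. Hieu, Solution maps of polynomial variational inequalities, arXiv:1807.00321.

[12] A.N. Iusem, W. Sosa, New existence results for equilibrium problems, Nonlinear Analysis 52 (2003) 621-635. (Statements are numbered as in the preprint of May 21, 2001.)

[13] N. Megiddo, A monotone complementarity problem with feasible solutions but no complementary solutions, Mathematical Programming 12 (1977) 131-132.

[14] T.-S. Pham, Optimality conditions for minimizers at infinity in polynomial programming, arXiv:1706.00234.

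[15] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[16] R.T. Rockafellar, Ordinary convex programs without a duality gap, Journal of Optimization Theory and Applications 7 (1971) 143-148.

[17] L. Slot, D. Steurer, M. Wiedmer, Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440.
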